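\documentclass[11pt]{article}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\F}{\mathbb F_b}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\wal}{\operatorname{wal}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bl}{{\boldsymbol\ell}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bj}{{\boldsymbol j}}
\newcommand{\ba}{{\boldsymbol a}}
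\newcommand{\bz}{{\boldsymbol 0}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\eps}{\varepsilon}

\title{The smallest maximal gain of a random scrambled net,\\
and the price of higher order convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of a scrambled net is at most $G^*$ times the Monte Carlo
variance, where $G^*$ is the maximal gain coefficient.  The usual bounds for
$G^*$ grow with the quality parameter $t$ and with the order $d$ of the
scrambling.  We determine how close $G^*$ can be to one when the net may be
drawn at random before it is scrambled.  Let $b$ be prime, $N=b^m$,
$0\le\eps\le1$ and $\lambda=\min\{m,1+\log_b(1/\eps)\}$.  The least $t$ for
which a random $(t,m,D)$-net can have $G^*\le1+\eps$ is
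$(D-1)\log_b\lambda+O_{b,D}(1)$.  For $D\ge2$, the best excess $G^*-1$
available for all $m$ is therefore doubly exponentially small in $t$.  For
integers $1\le\alpha<d$, an order-$d$ scrambled random digital net with
$G^*\le1+\eps$ attains root mean square error
$O(N^{-\alpha-1/2}\lambda^{\alpha(s-1)})$, uniformly in $\eps$, in the Sobolev
space of mixed smoothness $\alpha$ on $[0,1]^s$.  No randomized linear rule
with the same variance guarantee has worst case error of smaller order.  The
constructions rest on an exact result: every array of numbers in $[0,1]$, all
but finitely many equal to one, which satisfies a necessary trace inequality
with a factor $25$ to spare is the array of gain coefficients of a random
digital net.
\end{abstract}

\section{Scope of the paper}

Dick \cite{Dick2011,Dick2026} scrambles a digital $(t,m,ds)$-net and interlaces
its digits to obtain $N=b^m$ points in $[0,1)^s$.  For integrands of mixed
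smoothness $\alpha\le d$ the root mean square error is
$O(N^{-\alpha-1/2}(\log N)^{(ds-1)/2})$.  For an integrand which is merely
square integrable, the gain bound in \cite[(13)]{Dick2026} allows a variance
$b^{t+ds}$ times that of plain Monte Carlo.  We ask how much of this risk is
necessary.  If the variance must never exceed $1+\eps$ times the Monte Carlo
variance, how good can the net be, and how fast can the error decay for smooth
integrands?

Throughout, $b$ is a prime, $s,d,\alpha,m\in\N$, $0\le\eps\le1$, and
\begin{equation}\label{eq:lambda}
 N:=b^m,\qquad D:=ds,\qquad
 \lambda:=\min\set{m,\,1+\log_b(1/\eps)},
\end{equation}
with $\lambda=m$ for $\eps=0$.  Thus $1\le\lambda\le m$ and
$\eps b^{\lambda-1}\le1$.  Positive constants $c,C$ may change from line to
line and depend on $b,s,d,\alpha$ only, never on $m$, $\eps$ or the integrand.
We allow the net to be drawn at random before it is scrambled.  Its gain
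coefficients $G_\bl$, indexed by the Walsh blocks $B_\bl$, and their supremum
$G^*$ are defined in Section~\ref{sec:setting}.  We prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Let $g_\bl\in[0,1]$, with $g_\bl=1$ for all but finitely many $\bl$.
  If the $g_\bl$ are the gain coefficients of a random $N$-point set, then
  $\sum_\bl\abs{B_\bl}(1-g_\bl)\le N-1$.  If this sum is at most $(N-1)/25$,
  they are the gain coefficients of a random digital net
  (Theorem~\ref{thm:prescribed}).
\item The least $t$ for which a random $(t,m,D)$-net can have $G^*\le1+\eps$ is
  $(D-1)\log_b\lambda+O(1)$ (Theorem~\ref{thm:t}).  For $D\ge2$ and large $t$,
  the best excess $G^*-1$ available for every $m$ is
  $\exp(-\Theta(b^{t/(D-1)}))$ (Corollary~\ref{cor:double}).
\item Among randomized linear rules with $N$ nodes whose mean square error
  never exceeds $(1+\eps)\Var(f)/N$, the best worst case root mean square error
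  for mixed smoothness $\alpha$ has the exact order
  $N^{-\alpha-1/2}\lambda^{\alpha(s-1)}$.  It is attained by order-$d$
  scrambling of a random digital net, for any $d>\alpha$
  (Theorem~\ref{thm:main}).
\end{enumerate}
The upper bounds are existence results.  No efficient method for computing the
law of the random net is claimed.

Gain coefficients are due to Owen \cite{Owen1997a,Owen1997b}, who proved
$G^*\le(b/(b-1))^{D-1}$ for $(0,m,D)$-nets.  The bounds for general $t$ in
\cite{Owen1998,PanOwen,GodaSuzuki} increase with $t$.  The known way to bring
$G^*$ close to one is to enlarge the base.  The closest result to (ii) that we
know is of this kind.  Suzuki \cite[Corollary~3.4]{Suzuki} scrambles a
Niederreiter sequence in groups of $e_1\le\dots\le e_D$ digits and obtains gain
at most $\prod_{j\ge2}(1-b^{-e_j})^{-1}$ with $t=\sum_j(e_j-1)$.  Gain $1+\eps$
then costs a value of $t$ of order $\log(1/\eps)$.  By (ii), the true cost has
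order $\log\log(1/\eps)$ for $D\ge2$.  As for (iii), the optimal order without
a variance constraint is $N^{-\alpha-1/2}$.  Ullrich \cite{Ullrich} proved that
it is attained by the randomized Frolov rule of Krieg and Novak
\cite{KriegNovak}.  That rule does not integrate constants exactly, so it
satisfies the constraint for no $\eps$.  The point of (iii) is the exact
dependence on $\eps$.  The sources of the methods are listed in
Section~\ref{sec:remarks}.

\section{Scrambling and interlacing a random net}\label{sec:setting}

\subsection{The variance decomposition}

We follow the notation of \cite{Dick2026}.  Put $B_0=\set0$ and
$B_\ell=\set{b^{\ell-1},\dots,b^\ell-1}$ for $\ell\ge1$.  For
$\bl\in\Nzero^D$ let $B_\bl=\prod_jB_{\ell_j}$ and $\abs\bl=\sum_j\ell_j$, so
that
\begin{equation}\label{eq:block-size}
 2^{-D}b^{\abs\bl}\le\abs{B_\bl}\le b^{\abs\bl}.
\end{equation}
Let $\Pi$ be Owen's nested uniform scrambling on $[0,1)^D$.  The interlacing
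map $\D_d$ places digit $a$ of input coordinate $(i-1)d+h$, $1\le h\le d$, in
position $(a-1)d+h$ of output coordinate $i$.  The corresponding bijection of
Walsh frequencies is $\E_d:\Nzero^D\to\Nzero^s$.  For $f\in L_2([0,1]^s)$ with
integral $I(f)$ and Walsh coefficients $\widehat f$, put
\[
 \sigma_\bl^2(f):=\sum_{\bk\in B_\bl}\abs{\widehat f(\E_d(\bk))}^2,
 \qquad\text{so that}\qquad
 \Var(f)=\sum_{\bl\ne\bz}\sigma_\bl^2(f).
\]
For $P=\set{z_0,\dots,z_{N-1}}\subset[0,1)^D$, with repeated points allowed,
put
\begin{equation}\label{eq:Gamma}
 \widehat I_N(f):=\frac1N\sum_{n=0}^{N-1}f\bigl(\D_d(\Pi(z_n))\bigr),
 \qquad
 \Gamma_\bl(P):=\frac1{\abs{B_\bl}}\sum_{\bk\in B_\bl}
 \Bigl|\frac1N\sum_{n=0}^{N-1}\wal_\bk(z_n)\Bigr|^2 .
\end{equation}
This is the coefficient $\Gamma_{d,\bl}(P)$ of \cite[(8)]{Dick2026}, since the
kernel $\chi_\ell(x,x')$ used there is the mean of
$\wal_k(x)\overline{\wal_k(x')}$ over $k\in B_\ell$.  By
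\cite[Lemma~3.1]{Dick2026}, for every fixed $P$ and every $f\in L_2$ the
estimator is unbiased and has variance
$\sum_{\bl\ne\bz}\Gamma_\bl(P)\sigma_\bl^2(f)$.

Now let $P$ be random and independent of $\Pi$.  Define its \emph{gain
coefficients} and its \emph{maximal gain} by
\[
 G_\bl:=N\,\EE\,\Gamma_\bl(P)\quad(\bl\ne\bz),
 \qquad G^*:=\sup_{\bl\ne\bz}G_\bl .
\]
Conditioning on $P$ shows that $\widehat I_N(f)$ is unbiased and
\begin{equation}\label{eq:variance}
 \Var[\widehat I_N(f)]=\frac1N\sum_{\bl\ne\bz}G_\bl\,\sigma_\bl^2(f).
\end{equation}
Hence $G^*$ is the least constant such that
$\Var[\widehat I_N(f)]\le G^*\Var(f)/N$ for all $f\in L_2$.

Digitwise operations modulo $b$ make $V:=\Nzero^D$ a vector space over $\F$.
For $\bj\in\Nzero^D$ let $V_\bj:=\bigcup_{\bl\le\bj}B_\bl$, a subspace of
dimension $\abs\bj$.  The Walsh functions with frequencies in $V_\bj$ span the
functions that are constant on the elementary boxes with sides
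$b^{-j_1},\dots,b^{-j_D}$.  Therefore
\begin{equation}\label{eq:net}
 P\text{ is almost surely a $(t,m,D)$-net}
 \iff G_\bl=0\ \text{ for }0<\abs\bl\le m-t .
\end{equation}
In this case we call $P$ a \emph{random $(t,m,D)$-net}.

We describe a digital net by a linear map $T:V\to\F^m$, whose values on the
standard basis of $V$ are the rows of the generating matrices.  Its points
$z_y$, $y\in\F^m$, satisfy
$\wal_\bk(z_y)=\exp(2\pi\mathrm i\,(y\cdot T\bk)/b)$.  In our constructions,
almost surely no digit sequence is eventually $b-1$.  For a random digital
net, \eqref{eq:Gamma} gives
\begin{equation}\label{eq:digital-gain}
 G_\bl=\frac N{\abs{B_\bl}}\sum_{\bk\in B_\bl}\PP(T\bk=0).
\end{equation}

\subsection{The gain coefficients obey a trace inequality}

\begin{lemma}[Trace inequality]\label{lem:trace}
For every random $N$-point set and every $\bj\in\Nzero^D$,
\[
 \sum_{\bz\ne\bl\le\bj}\abs{B_\bl}\,(1-G_\bl)\le N-1 .
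\]
\end{lemma}

\begin{proof}
The sum of $\wal_\bk(z)\overline{\wal_\bk(z')}$ over $\bk\in V_\bj$ equals
$b^{\abs\bj}$ if $z$ and $z'$ lie in the same elementary box of shape $\bj$, and
is zero otherwise.  Expand the squares in \eqref{eq:Gamma} and keep the $N$
diagonal terms.  This gives
$\sum_{\bl\le\bj}\abs{B_\bl}\Gamma_\bl(P)\ge b^{\abs\bj}/N$.  Now multiply by
$N$, take expectations, and use $\Gamma_\bz=1$ and
$\sum_{\bz\ne\bl\le\bj}\abs{B_\bl}=b^{\abs\bj}-1$.
\end{proof}

\section{Prescribed gain coefficients}

A uniformly distributed map $T$ has all gain coefficients equal to one.
Conditioning it not to vanish on a given set of frequencies creates zero gains,
but it can raise other gains above one.  We remove this side effect exactly by
reweighting the uniform law.

In this section $W$ is a finite-dimensional vector space over $\F$, $r\in\N$,
and $n=b^r$.  Let $\mathcal L$ be the set of one-dimensional subspaces, or
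lines, of $W$.  Write $\EE_0$ for expectation over a uniformly distributed
linear map $S:W\to\F^r$, and let $X_p$ be the indicator that $S$ vanishes on the
line $p$.  For $h\in\mathbb R^{\mathcal L}$ put
\[
 \norm h:=\frac{b-1}n\sum_{p\in\mathcal L}\abs{h_p},
 \qquad
 \Psi_h:=\prod_{p\in\mathcal L}(1-h_pX_p).
\]

\subsection{An expansion over independent sets}

\begin{lemma}[Second order remainder]\label{lem:expansion}
For $h\in[0,1]^{\mathcal L}$ define $R(h)\in\mathbb R^{\mathcal L}$ by
\[
 \frac n{n-1}\,\EE_0\bigl[\Psi_h\,(nX_p-1)\bigr]=-h_p+R_p(h).
\]
If $\norm h\le u$, then $\norm{R(h)}\le e^{2u}-e^u-u$.
\end{lemma}

\begin{proof}
Order the lines.  Call a set $U$ of lines independent if their sum is direct.
For such a set, let $U^+$ consist of the lines $p\notin U$ contained in the sum
of those members of $U$ which precede $p$.

Given any set $U'$ of lines, scan it in order and keep each line which is not
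contained in the sum of the lines already kept.  The result is a given
independent set $U$ exactly when $U\subseteq U'\subseteq U\cup U^+$.  In that
case $U$ and $U'$ have the same sum, so
$\prod_{q\in U'}X_q=\prod_{q\in U}X_q$.  Expanding $\Psi_h$ and collecting terms
according to $U$ gives
\[
 \Psi_h=\sum_{U\text{ independent}}(-1)^{\abs U}c_U\prod_{q\in U}h_qX_q,
 \qquad c_U:=\prod_{q\in U^+}(1-h_q)\in[0,1].
\]
If $\abs U\le1$, then $U^+$ is empty and $c_U=1$.

The map $S$ vanishes on a given subspace of dimension $i$ with probability
$n^{-i}$.  Hence, for independent $U$,
\[
 \frac n{n-1}\,\EE_0\Bigl[(nX_p-1)\prod_{q\in U}X_q\Bigr]
 =n^{1-\abs U}\,\one_{\set{p\subseteq\operatorname{span}U}} .
\]
The sets with $\abs U\le1$ thus contribute $-h_p$, and the others make up
$R_p(h)$.  A subspace of dimension $i$ contains $(b^i-1)/(b-1)$ lines, and
$\sum_{\abs U=i}\prod_{q\in U}h_q\le(\sum_qh_q)^i/i!$.  Consequently,
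\[
 \norm{R(h)}
 \le\sum_{i\ge2}\frac{b^i-1}{(b-1)^i}\,\frac{u^i}{i!}
 \le\sum_{i\ge2}(2^i-1)\frac{u^i}{i!}
 =e^{2u}-e^u-u .
\]
The second inequality follows from $b^i-1=\sum_{j=1}^i\binom ij(b-1)^j$.
\end{proof}

\subsection{The trace inequality is sufficient up to a constant}

\begin{proposition}[Prescribed kernel probabilities]\label{prop:kernel}
Let $\theta:W\setminus\set0\to[0,1]$ be invariant under multiplication by
nonzero scalars, and suppose that $\sum_{k\ne0}\theta(k)\le(n-1)/25$.  There is
a random linear map $S:W\to\F^r$ such that
\[
 \PP(Sk=0)=\frac{1-\theta(k)}n\qquad\text{for every }k\in W\setminus\set0 .
\]
\end{proposition}

\begin{proof}
Regard $\theta$ as a vector indexed by lines.  Then
$\norm\theta\le(n-1)/(25n)$.  Consider the compact convex set
\[
 K:=\set{v\in[-1,1]^{\mathcal L}:\norm v\le1/10}.
\]
For $v\in K$, with positive and negative parts $v^+$ and $v^-$, define
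\[
 \Phi_v:=\Psi_{v^+}\,(2-\Psi_{v^-})=2\Psi_{v^+}-\Psi_{\abs v}\ge0 .
\]
The two expressions agree because $v^+$ and $v^-$ have disjoint supports.  From
\[
 1-\sum_qv_q^+X_q\le\Psi_{v^+}\le\Phi_v\le2-\Psi_{v^-}\le1+\sum_qv_q^-X_q
\]
we see that $Z(v):=\EE_0\Phi_v$ lies in $[0.9,1.1]$.  Put
\[
 \delta_p(v):=\frac{n\,\EE_0[\Phi_vX_p]}{Z(v)}-1+\theta_p,
 \qquad \kappa(v):=\frac{nZ(v)}{n-1}.
\]
It suffices to find $v\in K$ with $\delta(v)=0$.  The law with density
$\Phi_v/Z(v)$ relative to the uniform law then has the required property.

By the definition of $R$, and since $2v^+-\abs v=v$,
\[
 F(v):=v+\kappa(v)\delta(v)=2R(v^+)-R(\abs v)+\kappa(v)\theta .
\]
Lemma~\ref{lem:expansion} gives
\[
 \norm{F(v)}\le3\,(e^{0.2}-e^{0.1}-0.1)+\frac{1.1}{25}<0.049+0.044<\frac1{10}.
\]
Truncating every coordinate of $F(v)$ to $[-1,1]$ therefore defines a
continuous map from $K$ to $K$.  By Brouwer's theorem it has a fixed point $v$.

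Suppose that $\delta_p(v)>0$.  Then $F_p(v)>v_p$, so $v_p=1$.  Hence
$\Phi_vX_p=0$ and $\delta_p(v)=\theta_p-1\le0$, a contradiction.

Suppose that $\delta_p(v)<0$.  Then $v_p=-1$.  On the event $X_p=1$ we have
$\Psi_{v^-}=0$, and so
$\Phi_v=2\Psi_{v^+}\ge2(1-\sum_{q\ne p}v_q^+X_q)$.  Since
$\EE_0[X_pX_q]=n^{-2}$ for $q\ne p$, this gives $n\EE_0[\Phi_vX_p]\ge1.8$.  Thus
$\delta_p(v)\ge1.8/1.1-1>0$, again a contradiction.  Therefore $\delta(v)=0$.
\end{proof}

\begin{theorem}[Prescribed gain coefficients]\label{thm:prescribed}
Let $g_\bl\in[0,1]$ for $\bl\in\Nzero^D\setminus\set\bz$, with $g_\bl=1$ for all
but finitely many $\bl$, and put $\Delta:=\sum_{\bl\ne\bz}\abs{B_\bl}(1-g_\bl)$.
If some random $N$-point set has $G_\bl=g_\bl$ for all $\bl\ne\bz$, then
$\Delta\le N-1$.  If $\Delta\le(N-1)/25$, then some random digital net with $N$
points has $G_\bl=g_\bl$ for all $\bl\ne\bz$.
\end{theorem}

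\begin{proof}
Choose $\bj$ such that $g_\bl=1$ unless $\bl\le\bj$.  The first assertion is
Lemma~\ref{lem:trace}.  For the second, apply Proposition~\ref{prop:kernel} with
$W=V_\bj$, $r=m$ and $\theta=1-g_\bl$ on $B_\bl$.  Extend the resulting map to
$T:V\to\F^m$ by giving the remaining standard basis vectors independent uniform
values.  For $\bk\notin V_\bj$ the vector $T\bk$ is then uniform, and
\eqref{eq:digital-gain} gives the result.
\end{proof}

\begin{remark}
Take $g_\bl=0$ on a set $\Lambda$ of nonzero blocks containing at most
$(N-1)/25$ frequencies, and $g_\bl=1$ otherwise.  The variance is then exactly
$N^{-1}\sum_{\bl\notin\Lambda\cup\set\bz}\sigma_\bl^2(f)$ for every $f\in L_2$.
Plain Monte Carlo has this variance when those Walsh functions are used as
control variates and their optimal coefficients are known in advance.  The
constant $25$ depends neither on the base nor on the dimension.
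\end{remark}

\section{A periodic construction}

A $(t,m,D)$-net integrates about $b^{m-t}m^{D-1}$ Walsh functions exactly.  For
$D\ge2$, bounded $t$ and large $m$, this is too many for
Theorem~\ref{thm:prescribed}.  We therefore start from a Niederreiter net, which
removes most of these frequencies.  We show that the remaining ones fall into a
number of classes that is bounded in terms of $\eps$, and we apply
Proposition~\ref{prop:kernel} to the classes.

\subsection{The blocks to be removed}

For $\bl\in\Nzero^D$ write $\ell_{i,h}:=\ell_{(i-1)d+h}$.  For $M\in\mathbb Z$
put
\begin{equation}\label{eq:LambdaM}
 w(\bl):=\sum_{i=1}^s
  \Bigl(\max_{1\le h\le d}\ell_{i,h}-\min_{1\le h\le d}\ell_{i,h}\Bigr),
 \qquad
 \Lambda_M:=\Bigl\{\bl\ne\bz:\abs\bl+\frac{w(\bl)}{2d}\le M\Bigr\}.
\end{equation}
If $d=1$, then $w=0$ and $\Lambda_{m-t}$ is the set of blocks in
\eqref{eq:net}.  For a finite set $\Lambda\subset\Nzero^D$ and $J\in\N$ define
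\[
 \size_J(\Lambda):=\sum_{n\ge0}b^n\,
 \#\set{\bl\bmod J:\ \bl\in\Lambda,\ \abs\bl=n}.
\]

\begin{lemma}[Counting residues of blocks]\label{lem:size}
For all $M\in\mathbb Z$ and $J\in\N$ we have
$\size_J(\Lambda_M)\le Cb^MJ^{s-1}$.
\end{lemma}

\begin{proof}
Let $\bl\in\Lambda_M$ and $\abs\bl=M-n$, so that $w(\bl)\le2dn$.  Put
$u_i=\min_h\ell_{i,h}$.  There are at most $(2dn+1)^D$ choices for the
differences $\ell_{i,h}-u_i$.  They determine $u_1+\dots+u_s$, which leaves at
most $J^{s-1}$ choices for $(u_1,\dots,u_s)\bmod J$.  Finally,
$\sum_{n\ge0}b^{-n}(2dn+1)^D<\infty$.
\end{proof}

\subsection{The dual vectors of a Niederreiter net}

Fix distinct monic irreducible polynomials $p_1,\dots,p_D\in\F[x]$, chosen in
terms of $b$ and $D$ only.  Let $e_j=\deg p_j$ and $E=e_1+\dots+e_D$.  For
$\bk\in V$ with $k_j=\sum_i\kappa_{j,i}b^i$, define a rational function and its
expansion at infinity by
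\[
 \xi_\bk:=\sum_{j=1}^D\sum_{a\ge1}\sum_{i=0}^{e_j-1}
   \kappa_{j,(a-1)e_j+i}\,\frac{x^i}{p_j^a}
 =\sum_{i\ge1}\xi_{\bk,i}\,x^{-i}.
\]
For $\ba\in\Nzero^D$ put $q_\ba=\prod_jp_j^{a_j}$.  By the partial fraction
decomposition, $\bk\mapsto\xi_\bk$ is a linear bijection
\begin{equation}\label{eq:partial}
 V_{(e_1a_1,\dots,e_Da_D)}\longrightarrow
 \set{g/q_\ba:\ g\in\F[x],\ \deg g<\deg q_\ba}.
\end{equation}
For $\mu\in\Nzero$ let $T_\mu\bk:=(\xi_{\bk,1},\dots,\xi_{\bk,\mu})$.  This map
describes the first $b^\mu$ points of a Niederreiter sequence
\cite{Niederreiter}, and $T_\mu\bk=0$ if and only if $\deg\xi_\bk<-\mu$.  The
next lemma is standard in substance; compare \cite[Corollary~3.4]{Suzuki}.

\begin{lemma}[Density of dual vectors]\label{lem:density}
For $\bl\ne\bz$ let $\beta_\mu(\bl):=\abs{B_\bl\cap\ker T_\mu}/\abs{B_\bl}$.
Then
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
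\item $\beta_\mu(\bl)=0$ if $\abs\bl\le\mu-E$;
\item $\beta_\mu(\bl)=b^{-\mu}$ if $\abs\bl\ge\mu+E$;
\item $\beta_\mu(\bl)\le b^{2E-\mu}$ for every $\bl\ne\bz$ if $\mu\ge2E$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $a_j=\lceil\ell_j/e_j\rceil$.  If $\bk\in B_\bl$, then
$\xi_\bk=g/q_\ba$ with $g\ne0$, so
$\deg\xi_\bk\ge-\deg q_\ba\ge-\abs\bl-E\ge-\mu$.

For (b), take $a_j=\floor{\max(\ell_j-1,0)/e_j}$.  Then $B_\bl$ is a union of
cosets of the subspace in \eqref{eq:partial}, and
$\deg q_\ba\ge\abs\bl-E\ge\mu$.  For $1\le i\le\mu$ the function
$x^{\deg q_\ba-i}/q_\ba$ has leading term $x^{-i}$.  Hence $T_\mu$ maps this
subspace onto $\F^\mu$, and it vanishes on a fraction $b^{-\mu}$ of each coset.

For (c), we may assume by (a) that $\abs\bl>\mu-E$.  Then (b) gives
$\beta_\mu(\bl)\le\beta_{\mu-2E}(\bl)=b^{2E-\mu}$.
\end{proof}

\begin{lemma}[Periodicity]\label{lem:periodic}
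Let $\mu\in\Nzero$, let $L$ be a power of $b$, and put $J:=Le_1\cdots e_D$.
Define the linear map
\[
 \rho:V\to\F^L,\qquad\rho(\bk):=(\xi_{\bk,\mu+1},\dots,\xi_{\bk,\mu+L}).
\]
For every finite set $\Lambda\subset\Nzero^D\setminus\set\bz$, the set
\[
 A(\Lambda):=\set{\rho(\bk):\ \bk\in B_\bl\cap\ker T_\mu,\ \bl\in\Lambda}
\]
has at most $b^{E-\mu}\size_J(\Lambda)$ elements.
\end{lemma}

\begin{proof}
Let $\bk\in B_\bl\cap\ker T_\mu$ with $\abs\bl=n$, and put
$a_j=\lceil\ell_j/e_j\rceil$.  Then $\xi_\bk=g/q_\ba$ with $g\ne0$ and
\[
 \deg g<\nu:=\deg q_\ba-\mu\le n+E-\mu .
\]
Put $y=1/x$, $g^*(y)=y^{\nu-1}g(1/y)$ and $p_j^*(y)=y^{e_j}p_j(1/y)$.  Thus
$g^*$ is a nonzero polynomial of degree less than $n+E-\mu$, and $p_j^*(0)=1$.
In the power series ring $\F[[y]]$,
\[
 \sum_{i\ge0}\xi_{\bk,\mu+1+i}\,y^i=x^{\mu+1}\xi_\bk
 =g^*(y)\prod_{j=1}^Dp_j^*(y)^{-a_j}.
\]
The vector $\rho(\bk)$ is this series modulo $y^L$.  Since $L$ is a power of the
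characteristic,
\[
 p_j^*(y)^L=p_j^*(y^L)\equiv1\pmod{y^L}.
\]
Hence $\rho(\bk)$ is determined by $g^*$ and $\ba\bmod L$.  There are at most
$b^{n+E-\mu}$ choices of $g^*$, and $\ba\bmod L$ is determined by $\bl\bmod J$.
Summation over $n$ completes the proof.
\end{proof}

\subsection{A small random matrix controls all the gains}

\begin{proposition}[Construction]\label{prop:construction}
There is $c_0\in(0,1]$, depending only on $b,d,s$, with the following property.
If $m\in\N$, $\eps\in[0,1]$ and $M\in\mathbb Z$ satisfy
\[
 b^M\le c_0N\lambda^{-(s-1)},
\]
then there is a random digital net with $N$ points in $[0,1)^D$ such that
$G^*\le1+\eps$ and $G_\bl=0$ for all $\bl\in\Lambda_M$.
\end{proposition}

\begin{proof}
Note that $M\le m$.  Put $r:=\max\set{\lceil\lambda\rceil,r_0}$, where the
integer $r_0=r_0(b,d,s)$ is chosen below, before $c_0$.  Then
$r\le(r_0+2)\lambda$.

Suppose first that $r\ge m$.  Distinct elements of $\Lambda_M$ are distinct
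modulo $m+1$.  Hence Lemma~\ref{lem:size} gives
\[
 \sum_{\bl\in\Lambda_M}\abs{B_\bl}\le\size_{m+1}(\Lambda_M)
 \le Cb^M(2r)^{s-1}\le\frac N{50}\le\frac{N-1}{25}
\]
if $c_0$ is small enough.  Theorem~\ref{thm:prescribed} provides a net with
gains zero on $\Lambda_M$ and one elsewhere.

Now suppose that $r<m$.  Then $\lambda<m$, so $b^{-r}\le\eps$ by
\eqref{eq:lambda}.  Put $\mu:=m-r$, and let $L$ be the least power of $b$ with
$L\ge2r+2E$.  With $J$ and $\rho$ as in Lemma~\ref{lem:periodic}, put
\[
 \Lambda':=\set{\bl:0<\abs\bl<\mu+E},\qquad
 \Lambda:=\Lambda_M\cup\Lambda',\qquad A:=A(\Lambda).
\]
Every $\bl\in\Lambda$ satisfies $\abs\bl\le\mu+\max(r,E)\le\mu+L-E$.  Since
$T_{\mu+L}=(T_\mu,\rho)$, Lemma~\ref{lem:density}(a) shows that $0\notin A$.
The set $A$ is invariant under nonzero scalars, because every block is.

We have $\size_J(\Lambda')\le b^{\mu+E}J^{D-1}$ and $J\le Cr$.  By
Lemmas~\ref{lem:size} and~\ref{lem:periodic},
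\[
 \abs A\le C_1\bigl(r^{D-1}+b^r\,b^{M-m}r^{s-1}\bigr),
\]
where $C_1$ does not depend on $r_0$ or $c_0$.  Choose $r_0$ so that
$C_1r^{D-1}\le b^r/100$ for all $r\ge r_0$.  Then choose $c_0$ so small that
$C_1c_0(r_0+2)^{s-1}\le1/100$.  It follows that
$\abs A\le b^r/50\le(b^r-1)/25$.

Apply Proposition~\ref{prop:kernel} with $W=\F^L$ and $\theta=\one_A$.  It gives
a random linear map $S:\F^L\to\F^r$ which almost surely vanishes nowhere on $A$,
and which vanishes at every other nonzero vector with probability $b^{-r}$.
Define the net by
\[
 T\bk:=\bigl(T_\mu\bk,\ S\rho(\bk)\bigr)\in\F^m .
\]
If $\bk\in B_\bl$ with $\bl\in\Lambda$, then either $T_\mu\bk\ne0$ or
$\rho(\bk)\in A$.  Thus $G_\bl=0$ on $\Lambda$.  For an arbitrary frequency,
\[
 \PP(T\bk=0)\le b^{-r}\one_{\set{T_\mu\bk=0}}+\one_{\set{T_{\mu+L}\bk=0}} .
\]
A nonzero $\bl\notin\Lambda$ has $\abs\bl\ge\mu+E$.  For such a block,
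\eqref{eq:digital-gain} and Lemma~\ref{lem:density}(b),(c) give
\[
 G_\bl\le b^m\bigl(b^{-r}b^{-\mu}+b^{2E-\mu-L}\bigr)
 =1+b^{r+2E-L}\le1+b^{-r}\le1+\eps .\qedhere
\]
\end{proof}

\section{The quality parameter and the maximal gain}

Gain coefficients do not depend on how the $D$ coordinates are grouped for
interlacing.  In this section $D\in\N$ is arbitrary and constants depend on $b$
and $D$ only.

\begin{theorem}[Least quality parameter]\label{thm:t}
There is a constant $C_2$ such that the following hold for all $m\in\N$ and
$\eps\in[0,1]$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item There is a random digital $(t,m,D)$-net in base $b$ with $G^*\le1+\eps$
  and $t\le(D-1)\log_b\lambda+C_2$.
\item Every random $(t,m,D)$-net in base $b$ with $G^*\le1+\eps$, digital or
  not, has $t\ge(D-1)\log_b\lambda-C_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use Proposition~\ref{prop:construction} with $d=1$, $s=D$ and the
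largest admissible $M$.  By \eqref{eq:net} we may take $t=m-\max(M,0)$.

For (b), we may assume that $D\ge2$.  Put $M=m-t$.  If $M<\lambda/2$, then
$t>\lambda/2$ and so $b^t\ge c\lambda^{D-1}$.  Otherwise let
\[
 h:=\Bigl\lfloor\frac{\min(M,\lambda-1)}{D-1}\Bigr\rfloor,
 \qquad\bj:=(h,\dots,h,M).
\]
Then $h+1\ge(\min(M,\lambda-1)+1)/D\ge\lambda/(2D)$.  The $(h+1)^{D-1}$ vectors
\begin{equation}\label{eq:layer}
 \bl=(u_1,\dots,u_{D-1},\,M-u_1-\dots-u_{D-1}),\qquad0\le u_i\le h,
\end{equation}
lie in $\Nzero^D$ and satisfy $\bl\le\bj$ and $\abs\bl=M>0$.  Their gains vanish
by \eqref{eq:net}.  Every other nonzero block has $1-G_\bl\ge-\eps$.
Lemma~\ref{lem:trace} and \eqref{eq:block-size} therefore give
\[
 (h+1)^{D-1}2^{-D}b^M\le N+\eps b^{\abs\bj}
 \le N+\eps b^{\lambda-1}b^M\le2N .
\]
Thus $b^t=N/b^M\ge c\lambda^{D-1}$ in this case too.
\end{proof}

\begin{corollary}[Doubly exponential law]\label{cor:double}
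Let $D\ge2$.  There are $t_0,c,C>0$ such that, for every integer $t\ge t_0$ and
every $m\ge t$, some random digital $(t,m,D)$-net has
\[
 G^*\le1+\exp\bigl(-c\,b^{t/(D-1)}\bigr).
\]
For every $t\in\Nzero$ and $m\ge Cb^{t/(D-1)}$, every random $(t,m,D)$-net has
\[
 G^*\ge1+\exp\bigl(-C\,b^{t/(D-1)}\bigr).
\]
\end{corollary}

\begin{proof}
For the first claim, define $\eps$ by $1+\log_b(1/\eps)=b^{(t-C_2)/(D-1)}$, and
take $t_0$ so large that the right-hand side is at least two.
Theorem~\ref{thm:t}(a) gives a net with quality parameter at most $t$, which is
also a $(t,m,D)$-net.

For the second claim, suppose that $G^*\le1+\eps$ with $\eps\in[0,1]$.
Theorem~\ref{thm:t}(b) gives $\lambda\le b^{(t+C_2)/(D-1)}$.  If $m$ exceeds this
bound, then $\lambda=1+\log_b(1/\eps)$, and the claim follows.
\end{proof}

With $D=ds$, these nets may be inserted into \cite[Theorem~6.2]{Dick2026} (the
corrected Theorem~10).  Its rate in $N$ is then retained for every fixed
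$\eps>0$, with maximal gain at most $1+\eps$.  To obtain the best dependence on
$\eps$ we use the smaller sets $\Lambda_M$ in \eqref{eq:LambdaM}, whose cost is
$\lambda^{s-1}$ instead of $\lambda^{ds-1}$.

\section{Decay of the Walsh blocks away from the diagonal}

Let $\HH_{1,\alpha}$ be the Sobolev space $H^\alpha(0,1)$ with the norm
\[
 \norm f_{\HH_{1,\alpha}}^2:=\abs{I(f)}^2+\sum_{\nu=1}^\alpha\norm{f^{(\nu)}}_2^2,
\]
and let $\HH_{s,\alpha}$ be its $s$-fold Hilbert tensor product.  This is the
unanchored space of \cite[(14)]{Dick2026}.

We use \cite[Lemma~5.2]{Dick2026} for $s=1$, in the following form.  Let
$\ell_{(1)}\ge\dots\ge\ell_{(d)}$ be the entries of $\bl\in\Nzero^d$ in
nonincreasing order.  For $1\le\beta\le d$ and $g\in\HH_{1,\beta}$,
\begin{equation}\label{eq:dick}
 \sigma_\bl(g)\le C\,b^{-d(\ell_{(1)}+\dots+\ell_{(\beta)})}
 \norm g_{\HH_{1,\beta}} .
\end{equation}
With $\HH_{1,0}:=L_2$, this also holds for $\beta=0$ by Bessel's inequality.

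\begin{lemma}[Weighted square summability]\label{lem:blocks}
Let $1\le\alpha<d$ and $f\in\HH_{s,\alpha}$.  Then
\begin{equation}\label{eq:weighted}
 \sum_{\bl\in\Nzero^D}b^{2\alpha\abs\bl+w(\bl)}\sigma_\bl^2(f)
 \le C\norm f_{\HH_{s,\alpha}}^2 .
\end{equation}
Consequently, for every $M\in\mathbb Z$,
\begin{equation}\label{eq:tail}
 \sum_{\bl\notin\Lambda_M\cup\set\bz}\sigma_\bl^2(f)
 \le Cb^{-2\alpha M}\norm f_{\HH_{s,\alpha}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
First let $s=1$.  Extend $f$ boundedly to $H^\alpha(\mathbb R)$.  Write
$f=\sum_{j\ge0}f_j$ by restricting its Fourier transform to $\abs\omega<1$ for
$j=0$, and to $b^{d(j-1)}\le\abs\omega<b^{dj}$ for $j\ge1$.  Put
$\gamma_j:=b^{d\alpha j}\norm{f_j}_{L_2(\mathbb R)}$.  By Plancherel's theorem,
\[
 \sum_j\gamma_j^2\le C\norm f_{\HH_{1,\alpha}}^2,
 \qquad
 \norm{f_j}_{\HH_{1,\beta}}\le Cb^{d(\beta-\alpha)j}\gamma_j
 \quad(0\le\beta\le d).
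\]
Apply \eqref{eq:dick} to $f_j$ with $\beta=\#\set{h:\ell_h>j}$.  This yields
\[
 b^{\alpha\abs\bl}\sigma_\bl(f_j)
 \le C\gamma_j\prod_{h=1}^db^{\alpha(\ell_h-j)-d\max(\ell_h-j,0)}
 \le C\gamma_j\prod_{h=1}^db^{-\abs{\ell_h-j}},
\]
where the last step uses $\alpha\ge1$ and $d-\alpha\ge1$.  For every $j$ we have
$w(\bl)\le\sum_h\abs{\ell_h-j}$.  Since $\sigma_\bl$ is a continuous seminorm on
$L_2$,
\[
 b^{\alpha\abs\bl+w(\bl)/2}\sigma_\bl(f)\le C\sum_{j\ge0}K(\bl,j)\gamma_j,
 \qquad K(\bl,j):=\prod_{h=1}^db^{-\abs{\ell_h-j}/2}.
\]
The sums of $K$ over $\bl$ and over $j$ are uniformly bounded.  Schur's test
gives \eqref{eq:weighted} for $s=1$.

This says that multiplication of the Walsh coefficients on $\E_d(B_\bl)$ by
$b^{\alpha\abs\bl+w(\bl)/2}$ is a bounded operator from $\HH_{1,\alpha}$ to
$L_2$.  Both $\abs\bl$ and $w(\bl)$ are additive over the $s$ groups of
coordinates.  The $s$-fold tensor power of this operator therefore gives
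\eqref{eq:weighted} in general.

Finally, a nonzero $\bl\notin\Lambda_M$ satisfies
$2\alpha\abs\bl+w(\bl)\ge2\alpha(\abs\bl+w(\bl)/(2d))>2\alpha M$.  This proves
\eqref{eq:tail}.
\end{proof}

\section{Main theorem}

A \emph{randomized linear rule} with $N$ nodes is an estimator
\[
 Q_N(f)=\sum_{n=0}^{N-1}\omega_nf(x_n),
\]
where the nodes $x_n\in[0,1]^s$ and the real weights $\omega_n$ have an
arbitrary joint law that does not depend on $f$.  It need not be unbiased.  Call
the rule \emph{$\eps$-safe} if
\begin{equation}\label{eq:safe}
 \EE\abs{Q_N(f)-I(f)}^2\le(1+\eps)\frac{\Var(f)}N
\end{equation}
for every trigonometric polynomial $f$.  As the weights are real, it makes no
difference here or below whether $f$ is real or complex valued.  For
$\bk\in\mathbb Z^s$ put $\phi_\bk(x)=\exp(2\pi\mathrm i\,\bk\cdot x)$ and
$g(\bk):=N\,\EE\abs{Q_N(\phi_\bk)}^2$.

\begin{lemma}[Trace inequality for linear rules]\label{lem:fejer}
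Suppose that $Q_N(1)=1$ almost surely.  Let $H_1,\dots,H_s\in\N$, and put
$H=H_1\cdots H_s$ and $\tau(\bk)=\prod_i\max(1-\abs{k_i}/H_i,0)$.  Then
$\sum_{\bk}\tau(\bk)=H$ and
\[
 \sum_{\bk\ne\bz}\tau(\bk)\bigl(1-g(\bk)\bigr)\le N-1 .
\]
\end{lemma}

\begin{proof}
Let $\Omega=\prod_i\set{0,\dots,H_i-1}$.  Exactly $H\tau(\bk)$ ordered pairs in
$\Omega$ have difference $\bk$, which gives the first assertion.  The Hermitian
matrix $(Q_N(\phi_{\bk-\bk'}))_{\bk,\bk'\in\Omega}$ is a sum of $N$ matrices of
rank at most one, and its trace is $H$.  By the Cauchy--Schwarz inequality for
its nonzero eigenvalues, its squared Frobenius norm is at least $H^2/N$.  Thus
$\sum_\bk\tau(\bk)\abs{Q_N(\phi_\bk)}^2\ge H/N$.  Multiply by $N$, take
expectations, and separate the term $\bk=\bz$.
\end{proof}

\begin{theorem}[The price of a variance guarantee]\label{thm:main}
Let $N=b^m$ and $\eps\in[0,1]$, and let $\lambda$ be as in \eqref{eq:lambda}.
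\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item For every $d\ge2$ there is a random digital net with $N$ points in
  $[0,1)^{ds}$ whose order-$d$ scrambled estimator is unbiased, satisfies
  \eqref{eq:safe} for every $f\in L_2([0,1]^s)$, and satisfies
  \[
   \Var[\widehat I_N(f)]\le C\norm f_{\HH_{s,\alpha}}^2\,
   N^{-2\alpha-1}\lambda^{2\alpha(s-1)}
  \]
  for all integers $1\le\alpha<d$ and all $f\in\HH_{s,\alpha}$.
\item For every $\alpha\in\N$ and every $\eps$-safe randomized linear rule with
  $N$ nodes,
  \[
   \sup_{\norm f_{\HH_{s,\alpha}}\le1}\EE\abs{Q_N(f)-I(f)}^2
   \ge c\,N^{-2\alpha-1}\lambda^{2\alpha(s-1)} .
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take the net of Proposition~\ref{prop:construction} with the largest
admissible $M$, so that $b^{M+1}>c_0N\lambda^{-(s-1)}$.  Then \eqref{eq:safe}
follows from \eqref{eq:variance}.  Since $G^*\le2$ and the gains vanish on
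$\Lambda_M$, \eqref{eq:variance} and \eqref{eq:tail} bound the variance by
$CN^{-1}b^{-2\alpha M}\norm f_{\HH_{s,\alpha}}^2$.  This is the asserted
estimate.

For (b), apply \eqref{eq:safe} to the constant function and to $\phi_\bk$.  It
follows that $Q_N(1)=1$ almost surely and that $g(\bk)\le1+\eps$ for
$\bk\ne\bz$.  Moreover,
\[
 \norm{\phi_\bk}_{\HH_{s,\alpha}}^2
 =\prod_{i:\,k_i\ne0}\ \sum_{\nu=1}^\alpha(2\pi k_i)^{2\nu}
 \le C\prod_{i=1}^s\max(1,\abs{k_i})^{2\alpha}.
\]
It is therefore enough to find $\bk\ne\bz$ such that
\begin{equation}\label{eq:bad}
 g(\bk)\ge\frac12,\qquad
 \prod_{i=1}^s\max(1,\abs{k_i})\le CN\lambda^{-(s-1)} .
\end{equation}

Use Lemma~\ref{lem:fejer} with $(H_1,\dots,H_s)=(2N,1,\dots,1)$.  Since
$\sum_{\bk\ne\bz}\tau(\bk)=2N-1$, some $\bk=(k_1,0,\dots,0)$ with
$0<\abs{k_1}<2N$ has $g(\bk)\ge1/2$.  This proves \eqref{eq:bad} if $s=1$, and
also if $\lambda\le\lambda_0$ for any fixed constant $\lambda_0$.

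Now let $s\ge2$ and $\lambda>\lambda_0$.  Put $h:=\floor{\lambda/(2s)}$, and let
$M$ be the least integer with
\[
 (h+1)^{s-1}b^M\ge2^{3s+3}N .
\]
Then $b^M\le CN\lambda^{-(s-1)}$ and $M\ge m-(s-1)\log_b(m+1)$.  Recall that
$m\ge\lambda$.  If $\lambda_0=\lambda_0(b,s)$ is large enough, we thus have
\[
 m/2\le M\le m,\qquad(s-1)h\le\lambda/2\le\min(M,\lambda-1).
\]
Let $\mathcal K\subset\Nzero^s$ be the union of the blocks $B_\bl$ with $\bl$ as
in \eqref{eq:layer}, taking $s$ in place of $D$.  We regard its elements as
trigonometric frequencies.  They are nonzero and satisfy
$\prod_i\max(1,k_i)\le b^M$.  By \eqref{eq:block-size},
$\abs{\mathcal K}\ge2^{2s+3}N$.

Take $(H_1,\dots,H_s)=(2b^h,\dots,2b^h,2b^M)$.  Then $\tau\ge2^{-s}$ on
$\mathcal K$, and $\eps H\le2^s\eps b^{\lambda-1}b^M\le2^sN$.  If $g<1/2$
everywhere on $\mathcal K$, Lemma~\ref{lem:fejer} would give
\[
 N-1\ge2^{-s-1}\abs{\mathcal K}-\eps H\ge(2^{s+2}-2^s)N,
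\]
which is impossible.  Hence some $\bk\in\mathcal K$ satisfies \eqref{eq:bad}.
\end{proof}

\begin{corollary}[Root mean square error]\label{cor:rmse}
Let $e(N,\eps)$ be the infimum, over all $\eps$-safe randomized linear rules
with $N=b^m$ nodes, of the worst case root mean square error on the unit ball of
$\HH_{s,\alpha}$.  With constants depending only on $b,s,\alpha$,
\[
 e(N,\eps)\asymp N^{-\alpha-1/2}\times
 \begin{cases}
  \bigl(\log(2/\eps)\bigr)^{\alpha(s-1)},&1/N\le\eps\le1,\\[1mm]
  (\log N)^{\alpha(s-1)},&0\le\eps\le1/N.
 \end{cases}
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $d=\alpha+1$.
\end{proof}

\section{Sources and limitations}\label{sec:remarks}

\begin{enumerate}[leftmargin=2.5em]
\item The relation between gain coefficients and the number of pairs of points
  in a common elementary box, used in Lemma~\ref{lem:trace}, goes back to Owen
  \cite{Owen1997a}.  Wiart, Lemieux and Dong \cite{WLD} study these pair counts
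  systematically.
\item The grouping in Lemma~\ref{lem:expansion} is a weighted form of Whitney's
  broken circuit expansion \cite{Whitney}.  Correcting a weight by a fixed point
  argument, so as to realize prescribed correlations at low density, has an
  analogue in statistical mechanics; see Koralov \cite{Koralov}, and \cite{KLS}
  for the general realizability problem.
\item Lemma~\ref{lem:periodic} uses the fact that units congruent to one modulo
  $y$ have very small order modulo $y^L$ in positive characteristic.  Kemarsky,
  Paulin and Shapira \cite{KPS} use a phenomenon of this kind to obtain short
  periodic orbits in spaces of lattices over function fields.
\item The rank argument in Lemma~\ref{lem:fejer} is an instance of Vyb\'iral's
  variant of the Schur product theorem \cite{Vybiral}.  Lemma~\ref{lem:blocks}
  is obtained from Dick's estimate \eqref{eq:dick} by a standard
  Littlewood--Paley argument.
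\item The lower bounds apply in particular to fixed nets, but the upper bounds
  use random ones.  For digital nets in base two with $D\ge2$ and bounded $t$,
  this cannot be avoided when $\eps<1$.  Pan and Owen \cite{PanOwen} show that
  the nonzero gain coefficients of a fixed digital net in base two are powers of
  two.  Thus $G^*<2$ forces $G^*\le1$, and Theorem~\ref{thm:t}(b) then gives
  $t\ge(D-1)\log_2m-C_2$.  We do not know whether fixed nondigital nets can
  attain the bound in Theorem~\ref{thm:t}(a).
\item For fixed $\eps>0$ and large $m$, the only randomness added to Owen's
  scrambling is one matrix $S$ with $O(\log(2/\eps))$ rows and columns.  Its law
  comes from Brouwer's theorem.  We have not optimized the constant $25$, nor
  the dependence of the other constants on $d$ and $s$.
\item The nets are constructed separately for each $m$ and are not claimed to be
  extensible.  Theorem~\ref{thm:main}(b) does not cover nonlinear or adaptive
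  algorithms.
\end{enumerate}

\end{document}
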